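\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\W}{\mathbb W}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\Esafe}{\mathcal E_{\mathrm{safe}}}
\newcommand{\ini}{\mathrm{ini}}
\newcommand{\mb}{\mathbf}
\newcommand{\nbf}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof of the Regret Guarantee for Safe Adaptive Control\\ of Constrained Linear Quadratic Regulators}
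\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of learning to regulate an unknown linear system, along one trajectory, under hard constraints on its states and actions. Li, Das, Shamma and Li gave an algorithm for this problem that is always feasible, is safe with high probability, and has $\tilde O(T^{2/3})$ regret against the best safe linear controller. We give a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions. The proof compares both the learner and the benchmark directly with the estimated model. Feasibility, safety and regret then follow from one unrolling inequality, together with convexity and two classical concentration bounds. The resulting regret bound has smaller explicit dimension factors, does not involve the number of constraints, and holds uniformly over the horizon.
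\end{abstract}

\section{Introduction}

A controller that learns while it runs has to respect physical limits before it knows the plant well. The basic model of this situation is the linear quadratic regulator (LQR) with unknown dynamics $x_{t+1}=A_*x_t+B_*u_t+w_t$, bounded disturbances, and the requirement that
\begin{equation}\label{eq:constraints}
D_xx_t\le d_x,\qquad D_uu_t\le d_u
\end{equation}
at every stage. \citet{ldsl}, cited below as LDSL, designed a certainty-equivalence (CE) algorithm for this model. Their main result, Theorem~4 of that paper, states that the algorithm is feasible, satisfies \eqref{eq:constraints} with high probability, and obeys
\begin{equation}\label{eq:old}
\mathrm{Regret}\le\tilde O\big((n^2m^2+n^{2.5}m^{1.5})\sqrt{mn+k_x+k_u}\;T^{2/3}\big).
\end{equation}
Here $n,m$ are the state and action dimensions, and $k_x,k_u$ count the constraints.

The original proof is long. It relates the quadratic program solved by the learner to the program of the true model, and then relates the latter to the best linear controller. This takes perturbation bounds for matrix powers, for the constraint functions and for the cost, a gradient bound, a sensitivity analysis of lifted polytopes, and several lemmas from \citet{ldl}. The estimation error is controlled by the small-ball theorem of \citet{simchowitz}.

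\nbf{Our contributions.} We prove the theorem of LDSL without any of these tools. There are three simplifications.

First, the program of the true model never appears. Lemma~\ref{lem:approx} bounds the distance between a trajectory of the true system and the response of the \emph{estimated} model. Applied to a linear controller, it gives feasibility and a nearly optimal comparison policy. Applied to the learner, it gives safety and the realized cost.

Second, we bound the price of constraint tightening by mixing the comparison policy with a strictly feasible one and using convexity of the cost. No gradient or diameter enters. This removes the factor $n\sqrt m\sqrt{mn+k_x+k_u}$ from \eqref{eq:old}.

Third, the theorem uses an excitation level that does not decay. In that regime, a second-moment computation and Azuma's inequality suffice to analyze least squares.

The only outside results used are the two concentration inequalities in Section~\ref{sec:conc}.

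\nbf{Related work.} \textit{Constrained LQR with linear policies.} \citet{dean} study safe learning from a batch of data. \citet{ldl} treat a known model, and introduce the safe policy sets and slow policy variation on which LDSL build. Their Proposition~2 also uses a strictly feasible point to bound the price of tightening, through a Lipschitz constant and a diameter. The policy class, and the embedding of linear controllers in it, come from \citet{agarwal}. The algorithm below and all its tightening terms are due to LDSL, as is the plan of proving feasibility by finding one policy common to all the safe sets.

\textit{Faster rates in related settings.} Regret $\tilde O(\sqrt T)$ is known for scalar systems \citep{schiffer} and for Gaussian noise with chance constraints \citep{hutchinson}. The latter algorithm also mixes a good policy with a safe one. \citet{tranos} bound the expected regret of adaptive model predictive control (MPC) against an oracle algorithm that knows the model. These results concern other constraints, benchmarks or dimensions. We know of no proof of the theorem of LDSL besides the original.

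\textit{Working in the estimated model.} Treating model error as an extra disturbance is standard in tube MPC \citep{rawlings}. In unconstrained online control, \citet{hazan} read the learner's trajectory as one of the estimated system. Lemma~\ref{lem:approx} is an instance of this familiar idea. Our observation is that it can replace all the model perturbation analysis of LDSL, with their tightening terms unchanged.

\textit{Model estimation under nonlinear policies.} LDSL and \citet{lzdsl} verify a small-ball condition in three cases. Their insight is that, when actions are bounded, each direction is excited either by the disturbance or by the injected noise. We use the same insight at the level of second moments, where it needs no cases.

\nbf{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm. The Euclidean or Frobenius projection onto a set $S$ is $\Pi_S$. Vector inequalities are entrywise, and a scalar added to a vector is added to each entry. The letter $e$ is always an episode index.

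\section{Problem formulation}

Let $\theta_*=(A_*,B_*)$ and $z_t=(x_t^\top,u_t^\top)^\top\in\R^{n+m}$. The system and the stage cost are
\[
x_{t+1}=\theta_*z_t+w_t,\quad x_0=0,\qquad l(z_t)=x_t^\top Qx_t+u_t^\top Ru_t,
\]
where $Q,R$ are positive definite and $w_t\in\W=\{w:\|w\|_\infty\le w_{\max}\}$. The sets $\X=\{x:D_xx\le d_x\}$ and $\U=\{u:D_uu\le d_u\}$ are bounded, and their points have norm at most $x_{\max}$ and $u_{\max}$ respectively. Put $z_{\max}=(x_{\max}^2+u_{\max}^2)^{1/2}$. Only $\theta_*$ is unknown.

\nbf{Regret and benchmark.} Fix $\kappa\ge1$ and $\gamma\in(0,1)$, and put $\rho=1-\gamma$. Call $A$ \emph{stable} if $\|A^t\|\le\kappa\rho^t$ for all $t\ge0$. Let $\K$ consist of the gains $K$ such that $\|K\|\le\kappa$, $A_*-B_*K$ is stable, and $u_t=-Kx_t$ satisfies \eqref{eq:constraints} at all stages for all disturbances in $\W$. With $J(K)$ denoting the long-run average expected cost of $K$, define
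\[
\mathrm{Regret}(T)=\sum_{t=0}^{T-1}\big(l(z_t)-J^*\big),\qquad J^*=\min_{K\in\K}J(K).
\]

\nbf{Assumptions.} These are the assumptions of LDSL, with their first two merged.

\begin{assumption}\label{as:ini}
A known ball $\Theta_\ini=\{\theta:\|\theta-\hat\theta_\ini\|_F\le r_\ini\}$, $r_\ini>0$, contains $\theta_*$, and $A$ is stable for every $(A,B)\in\Theta_\ini$.
\end{assumption}

\begin{assumption}\label{as:slater}
For some $K_F\in\K$ and $\epsilon_{F,x},\epsilon_{F,u}>0$, the controller $u_t=-K_Fx_t$ gives $D_xx_t\le d_x-\epsilon_{F,x}$ and $D_uu_t\le d_u-\epsilon_{F,u}$ at all stages for all disturbances in $\W$.
\end{assumption}

\begin{assumption}\label{as:noise}
The $w_t$ are i.i.d.\ with mean zero. There are $s_w,p_w>0$ with $\Pb(\lambda^\top w_t\ge s_w)\ge p_w$ for all unit vectors $\lambda$.
\end{assumption}

Put $\epsilon_F=\min(\epsilon_{F,x},\epsilon_{F,u})$ and $\kappa_B=\max(1,\max_{(A,B)\in\Theta_\ini}\|B\|)$.\footnote{LDSL omit the $1$ in this definition. The derivation of their constant $c_1$ uses $\kappa_B\ge1$, which is the convention of \citet{ldl}.} Since $x_1=w_0$ under $K_F$, we have $\W\subseteq\X$.

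For exploration the learner draws i.i.d.\ vectors $\xi_t\in\R^m$, independent of the disturbances. They have mean zero, $\|\xi_t\|_\infty\le1$, and $\Pb(\lambda^\top\xi_t\ge s_\eta)\ge p_\eta$ for all unit $\lambda$, where $s_\eta,p_\eta>0$. Let $\F_t=\sigma(w_0,\dots,w_{t-1},\xi_0,\dots,\xi_t)$.

The \emph{problem constants} are $\kappa$, $\kappa_B$, $\gamma$, $w_{\max}$, $x_{\max}$, $u_{\max}$, $\|D_x\|_\infty$, $\|D_u\|_\infty$, $\|Q\|$, $\|R\|$, $\epsilon_{F,x}$, $\epsilon_{F,u}$, $s_w$, $p_w$, $s_\eta$ and $p_\eta$. The notation $O(\cdot)$ hides only these and the tuning constants $a_\Delta,a_\eta,C_r$ of Section~\ref{sec:theory}.

\section{Preliminaries}

\subsection{Disturbance-action Policies}

A disturbance-action policy (DAP) with memory $H$ is a list $\mb M=(M[1],\dots,M[H])$ of $m\times n$ matrices in the convex set
\[
\M_H=\{\mb M:\|M[k]\|_\infty\le2\sqrt n\,\kappa^2\rho^{k-1}\text{ for }1\le k\le H\}.
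\]
Shorter lists are padded with zeros. Put $\mu=2\sqrt{mn}\,\kappa^2/\gamma$. Every $\mb M\in\M_H$ has $\sqrt m\sum_k\|M[k]\|_\infty\le\mu$, so
\begin{equation}\label{eq:mu}
\|\mb M\|_F\le\mu,\qquad\sum_k\|M[k]v_k\|\le\mu\max_k\|v_k\|_\infty\quad\text{for any vectors }v_k.
\end{equation}
The \emph{response} $\tilde z_t=(\tilde x_t^\top,\tilde u_t^\top)^\top$ of $\mb M$, in the model $\theta=(A,B)$ with memory $H$, to a sequence $v\in\W^\Z$ is
\begin{equation}\label{eq:response}
\tilde u_t=\sum_{k=1}^HM[k]v_{t-k},\qquad\tilde x_t=\sum_{i=1}^HA^{i-1}(B\tilde u_{t-i}+v_{t-i}).
\end{equation}
It is affine in $\mb M$ and linear in $(v_{t-2H},\dots,v_{t-1})$. Define
\begin{align*}
\Omega_H(\theta,\epsilon_x,\epsilon_u)&=\{\mb M\in\M_H:\ D_x\tilde x_t\le d_x-\epsilon_x,\ D_u\tilde u_t\le d_u-\epsilon_u\text{ for all }v\in\W^\Z\},\\
f_H(\mb M;\theta)&=\E\,l(\tilde z_t),\quad\text{where the $v_s$ are i.i.d.\ copies of }w_0.
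\end{align*}
Neither depends on $t$. The set is compact and convex, and $f_H$ is convex and nonnegative in $\mb M$. Maximizing over $v$ row by row gives the polytope used by LDSL, but we will not need that description.

\subsection{Concentration Inequalities}\label{sec:conc}

\begin{proposition}[Azuma's inequality for vectors; Theorem 3.5 of \citealp{pinelis}]\label{prop:azuma}
If $X_1,\dots,X_N$ are martingale differences in a Euclidean space and $\|X_i\|\le b$ almost surely, then $\|\sum_iX_i\|\le b\sqrt{2N\log(2/\delta)}$ with probability at least $1-\delta$.
\end{proposition}

\begin{proposition}[Bounded differences; \citealp{mcdiarmid}]\label{prop:mcd}
Let $Y$ be a function of $N$ independent random variables that changes by at most $b$ when any one of them is changed. Then $Y\le\E Y+b\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$.
\end{proposition}

\section{Safe Adaptive Control Algorithm}\label{sec:alg}

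This section restates Algorithms 1 and 2 of LDSL. Episode $e\ge0$ consists of the stages $T^{(e)}\le t<T^{(e+1)}$, and has an exploration phase followed by an exploitation phase. We number all phases consecutively. Phase $j$ has a model, a confidence radius, a memory, an excitation level and a variation budget:
\[
(\theta_j,r_j,H_j,\bar\eta_j,\Delta_j)=
\begin{cases}
(\hat\theta^{(e)},\,r^{(e)},\,H^{(e)},\,\bar\eta,\,\Delta_M^{(e)}),&j=2e,\\
(\hat\theta^{(e+1)},\,r^{(e+1)},\,H^{(e)},\,0,\,\Delta_M^{(e)}),&j=2e+1.
\end{cases}
\]
Initially $\hat\theta^{(0)}=\hat\theta_\ini$ and $r^{(0)}=r_\ini$.

\nbf{(i) Approximate DAP and robust CE.} To \emph{play} a policy $\mb M_t$ with model $\theta$ and excitation level $a$ means to set
\begin{equation}\label{eq:play}
u_t=\sum_kM_t[k]\hat w_{t-k}+\eta_t,\qquad\eta_t=a\xi_t,\qquad\hat w_t=\Pi_\W(x_{t+1}-\theta z_t).
\end{equation}
The target policy $\mb P_j$ of phase $j$ minimizes $f_{H_j}(\cdot\,;\theta_j)$ over $\Omega_j=\Omega_{H_j}(\theta_j,\epsilon_{x,j},\epsilon_{u,j})$, where $\epsilon_{u,j}=\|D_u\|_\infty\bar\eta_j$ and
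\begin{align}
\epsilon_{x,j}&=\epsilon_\theta(r_j)+\|D_x\|_\infty\Big(\kappa\rho^{H_j}x_{\max}+\frac{\kappa\kappa_B}{\gamma}\sqrt m\,\bar\eta_j+\frac{\kappa\kappa_B}{\gamma^2}\sqrt{mnH_j}\,w_{\max}\Delta_j\Big),\label{eq:tight}\\
\epsilon_\theta(r)&=\|D_x\|_\infty\frac\kappa\gamma\big(\sqrt{mn}\,z_{\max}+5\beta\big)r,\qquad\beta=\frac{\sqrt{mn}\,\kappa^3\kappa_Bw_{\max}}{\gamma^2}.\label{eq:epstheta}
\end{align}
These are the tightening terms of LDSL with their constants $c_1,c_2,c_3$ written out.

\nbf{(ii) SafeTransit.} Each phase $j\ge1$ starts by choosing any $\mb M_{\mathrm{mid}}\in\Omega_{j-1}\cap\Omega_j$ and taking two steps.
\begin{itemize}[leftmargin=*]
\item \emph{Step 1.} Move from $\mb P_{j-1}$ to $\mb M_{\mathrm{mid}}$ in $\max\big(H_j,\lceil\|\mb P_{j-1}-\mb M_{\mathrm{mid}}\|_F/\min(\Delta_{j-1},\Delta_j)\rceil\big)$ equal increments, one per stage. Play with level $\min(\bar\eta_{j-1},\bar\eta_j)$, and with model $\theta_{j-1}$ if $r_{j-1}\le r_j$ and $\theta_j$ otherwise.
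\item \emph{Step 2.} Move from $\mb M_{\mathrm{mid}}$ to $\mb P_j$ in $\lceil\|\mb P_j-\mb M_{\mathrm{mid}}\|_F/\Delta_j\rceil$ equal increments. Play with $\theta_j$ and $\bar\eta_j$.
\end{itemize}

\nbf{(iii) Holding the policy and updating the model.} The rest of phase $j$ plays $\mb P_j$ with $\theta_j$ and $\bar\eta_j$. In phase $2e$ this holding period starts at a stage $t_1^{(e)}$, with $t_1^{(0)}=0$, and lasts $T_D^{(e)}$ stages. Then $\hat\theta^{(e+1)}=\Pi_{\Theta_\ini}(\tilde\theta)$, where $\tilde\theta$ minimizes the sum of $\|x_{t+1}-\theta z_t\|^2$ over these stages. In phase $2e+1$ the holding period starts at a stage $t_2^{(e)}$ and lasts until the episode ends.

\medskip
All choices are measurable functions of past data. For $t<0$ we set $\mb M_t=\mb P_0$ and let $z_t,w_t,\hat w_t,\eta_t$ be zero, so the dynamics and \eqref{eq:play} hold for every $t\in\Z$.

\section{Theoretical Analysis}\label{sec:theory}

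Assumptions \ref{as:ini}--\ref{as:noise} hold throughout. As in Theorem 4 of LDSL, we suppose that $\epsilon_\theta(r_\ini)\le\epsilon_{F,x}/4$, fix $0<p<1/2$, and choose the parameters as follows. Put $\Lambda=m\sqrt n+n\sqrt m$.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item $T^{(0)}=0$, $T^{(e+1)}=2T^{(e)}$ for $e\ge1$, and $T_D^{(e)}=\lceil(T^{(e+1)}-T^{(e)})^{2/3}\rceil$.
\item $H^{(e)}$ is nondecreasing, with $\log T^{(e+1)}/\log(1/\rho)\le H^{(e)}\le(T^{(e+1)})^{2/3}$. For any fixed $a_\Delta>0$,
\[
\Delta_M^{(e)}=a_\Delta\,\epsilon_{F,x}\,(mnH^{(e)})^{-1/2}(T^{(e+1)})^{-1/3}.
\]
\item $\bar\eta=a_\eta\min(\epsilon_{F,x}/\sqrt m,\epsilon_{F,u})$. The constant $a_\eta>0$ is small enough that $\bar\eta\le w_{\max}$, $\|D_u\|_\infty\bar\eta\le\epsilon_{F,u}/2$ and $\|D_x\|_\infty\kappa\kappa_B\sqrt m\,\bar\eta/\gamma\le\epsilon_{F,x}/8$.
\item For $e\ge1$ and a large enough constant $C_r$,
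\[
r^{(e)}=C_r\,\frac{(n+\sqrt{mn})\sqrt{\log(\sqrt{mn}/\bar\eta+e^2/p)}}{\bar\eta\,(T_D^{(e-1)})^{1/2}}.
\]
\item $T^{(1)}\ge(C_T/r_\ini)^3\,\Lambda^3\log^{3/2}(mn/p)$ for a large enough constant $C_T$.
\end{enumerate}
The constants are chosen in the order $a_\Delta,a_\eta,C_r,C_T$. The requirement on each depends only on the earlier ones and the problem constants.

\subsection{Estimation Error Bound}

The first result applies to any controller with bounded actions.

\begin{theorem}[Estimation error bound]\label{thm:est}
There is $C_0$, depending only on the problem constants, with the following property. Let $\tau$ be a finite $(\F_t)$-stopping time, $N\ge2$, $0<\bar\eta\le w_{\max}$ and $0<\delta<1$. Suppose that every $u_t$ is $\F_t$-measurable and lies in $\U$, and that $u_t-\bar\eta\xi_t$ is a function of $\{w_s,\xi_s\}_{s<t}$ for $\tau\le t<\tau+N$. If
\[
\zeta:=\frac{C_0\sqrt{\log(4/\delta)}}{\bar\eta^2\sqrt N}\le1,
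\]
then the least-squares estimate from these $N$ stages satisfies $\|\tilde\theta-\theta_*\|_F\le\zeta$ with probability at least $1-\delta$.
\end{theorem}

Theorem 1 of LDSL has $1/\bar\eta$ in place of $1/\bar\eta^2$, so it is sharper as $\bar\eta\to0$. Under (P3) the extra factor is $O(\sqrt m)$, and their radius (P4) has room for it.

\begin{corollary}[Validity of $r^{(e)}$]\label{cor:safe}
The event $\Esafe=\{\|\hat\theta^{(e)}-\theta_*\|_F\le r^{(e)}\text{ for all }e\ge0\}$ has probability at least $1-p$.
\end{corollary}

\subsection{Feasibility and Constraint Satisfaction}

Let $\T^{(e)}=\{t:t_2^{(e)}+2H^{(e)}\le t<T^{(e+1)}\}$. We call these the \emph{settled} stages of episode $e$.

\begin{theorem}[Feasibility]\label{thm:feas}
The following hold for every realization of the noises.
\begin{enumerate}[label=(\roman*),nosep]
\item One policy $\mb M_F\in\M_{H^{(0)}}$ satisfies the state and action constraints of every $\Omega_j$ with slack at least $\epsilon_F/16$.
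\item $t_2^{(e)}<T^{(e+1)}$, and all but $O(mn(T^{(e+1)})^{2/3})$ stages of episode $e$ are settled.
\item $u_t\in\U$ for all $t$.
\end{enumerate}
In particular, every step of the algorithm is well defined.
\end{theorem}

\begin{theorem}[Constraint satisfaction]\label{thm:safe}
On $\Esafe$, we have $x_t\in\X$ for all $t$.
\end{theorem}

\subsection{Regret Bound}

\begin{theorem}[Regret bound]\label{thm:main}
Suppose $\epsilon_\theta(r_\ini)\le\epsilon_{F,x}/4$ and $0<p<1/2$, and choose the parameters by \textup{(P1)--(P5)}. With probability one, the algorithm is feasible and $u_t\in\U$ for all $t$. With probability at least $1-p$, $x_t\in\X$ for all $t$. With probability at least $1-2p$, simultaneously for all $T\ge T^{(1)}$,
\[
\mathrm{Regret}(T)\le O\Big(mn(\sqrt m+\sqrt n)\,T^{2/3}\sqrt{\log(T/p)}\Big).
\]
\end{theorem}

\nbf{On regret.} The dimension factor in \eqref{eq:old} equals ours times $n\sqrt m\sqrt{mn+k_x+k_u}$, so Theorem~\ref{thm:main} implies \eqref{eq:old}. This compares explicit factors only. Both bounds treat quantities such as $x_{\max}$ as constants, although they may grow with the dimension in a given family of systems.

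\nbf{On parameters.} LDSL state their parameters in $O(\cdot)$ form, and (P1)--(P5) spell out what their proof uses. There, $\bar\eta$ and $\Delta_M^{(e)}$ are constant multiples of the displayed expressions, and $H^{(e)}$ is logarithmic in $T^{(e+1)}$. Condition (P2) also allows much longer memories. Their condition $T^{(1)}\ge\tilde O(\Lambda^3)$ is derived from the requirement $r^{(1)}\le r_\ini$ (see their Appendix E.2), so it hides the dependence on $r_\ini$ displayed in (P5).

Like their sum over episodes, ours takes $T\ge T^{(1)}$. For smaller $T$, the regret on $\Esafe$ is $O(T)\le O((T^{(1)})^{1/3}T^{2/3})$, which is within \eqref{eq:old} when $T^{(1)}=\tilde O(\Lambda^3)$.

\section{Discussions and Future Work}

\nbf{Where the exponent comes from.} Exploring for $N$ stages costs order $N$ and leaves a model error of order $N^{-1/2}$. Lemmas~\ref{lem:approx} and~\ref{lem:value} turn that error into a loss of the same order per stage. The sum $N+TN^{-1/2}$ is smallest when $N$ is of order $T^{2/3}$.

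\nbf{Future work.} Our argument does not decide whether $\tilde O(\sqrt T)$ regret is possible under hard constraints in several dimensions. Lemma~\ref{lem:approx} sees the model error only through the vectors $(\theta_*-\theta)z_s$. It may therefore be useful with tightenings that depend on which directions have been explored.

\appendix
\section*{Appendices}

\begin{itemize}[nosep]
\item Appendix~\ref{app:prep} contains three deterministic lemmas and the sizes of the parameters.
\item Appendix~\ref{app:est} proves Theorem~\ref{thm:est} and Corollary~\ref{cor:safe}.
\item Appendix~\ref{app:feas} proves Theorem~\ref{thm:feas}. It relies only on Appendix~\ref{app:prep}, so Corollary~\ref{cor:safe} may use it.
\item Appendix~\ref{app:safe} proves Theorem~\ref{thm:safe}.
\item Appendix~\ref{app:regret} proves Theorem~\ref{thm:main}.
\end{itemize}

\section{Preparations: State Approximation and Policy Transitions}\label{app:prep}

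\subsection{State Approximation}

\begin{lemma}[Comparison with a model response]\label{lem:approx}
Let $x_s,u_s,w_s$ be any sequences with $x_{s+1}=\theta_*z_s+w_s$. Let $\tilde z$ be the response \eqref{eq:response} of a policy, in a model $\theta\in\Theta_\ini$ with memory $H$, to a sequence $v$. Then
\[
\|x_t-\tilde x_t\|\le\kappa\rho^H\|x_{t-H}\|+\kappa\sum_{s=t-H}^{t-1}\rho^{t-1-s}\Big(\|\theta-\theta_*\|_F\|z_s\|+\|w_s-v_s\|+\kappa_B\|u_s-\tilde u_s\|\Big).
\]
\end{lemma}

\begin{proof}
Write $\theta=(A,B)$ and $\omega_s=(\theta_*-\theta)z_s+(w_s-v_s)+B(u_s-\tilde u_s)$. Then $x_{s+1}=Ax_s+B\tilde u_s+v_s+\omega_s$. Unrolling $H$ times gives $x_t=A^Hx_{t-H}+\tilde x_t+\sum_{s=t-H}^{t-1}A^{t-1-s}\omega_s$, and $A$ is stable.
\end{proof}

We first apply this to the benchmark. For $K\in\K$ and $v\in\W^\Z$, put
\[
A_K=A_*-B_*K,\qquad x_t^K=\sum_{k\ge1}A_K^{k-1}v_{t-k},\qquad u_t^K=-Kx_t^K.
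\]
This trajectory obeys $x_{t+1}^K=\theta_*z_t^K+v_t$. It is the limit, uniformly in $v$, of trajectories started at zero further and further in the past. Hence it satisfies \eqref{eq:constraints}, with the margins of Assumption~\ref{as:slater} when $K=K_F$. For the same reason, $\E\,l(z_t^K)=J(K)$ when the $v_s$ are i.i.d.\ copies of $w_0$.

Define $\mb M^{K,h}$ by $M^{K,h}[k]=-KA_K^{k-1}$ for $1\le k\le h$. It lies in $\M_h$, because $\|KA_K^{k-1}\|_\infty\le\sqrt n\,\kappa^2\rho^{k-1}$.

\begin{lemma}[Linear controllers in any model]\label{lem:linear}
Let $K\in\K$, $\theta\in\Theta_\ini$ and $h\le H$. For every $v\in\W^\Z$, the response of $\mb M^{K,h}$ in the model $\theta$ with memory $H$ satisfies
\[
\|\tilde u_t-u_t^K\|=O(\rho^h),\qquad\|\tilde x_t-x_t^K\|\le\frac{\kappa z_{\max}}{\gamma}\|\theta-\theta_*\|_F+O(\rho^h).
\]
\end{lemma}

\begin{proof}
The difference $\tilde u_t-u_t^K=KA_K^hx_{t-h}^K$ has norm at most $\kappa^2\rho^hx_{\max}$. Now apply Lemma~\ref{lem:approx} to $z^K$ with $w=v$.
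\end{proof}

\subsection{Policy Transitions}

If stage $s$ is played with model $\theta$, then $\hat w_s=\Pi_\W(w_s+(\theta_*-\theta)z_s)$. The projection is nonexpansive and fixes $w_s$, so
\begin{equation}\label{eq:what}
\|\hat w_s-w_s\|\le\|\theta-\theta_*\|_F\|z_s\|.
\end{equation}

\begin{lemma}[One phase governs each window]\label{lem:window}
Suppose the algorithm is well defined. For every $t\ge0$ there is $j$ such that $\mb M_t\in\Omega_j$ and, for $t-H_j\le s\le t$,
\[
\mb M_s\in\M_{H_j},\qquad\|\mb M_s-\mb M_t\|_F\le(t-s)\Delta_j,\qquad\|\eta_s\|_\infty\le\bar\eta_j.
\]
On $\Esafe$, we also have $\|\hat w_s-w_s\|\le r_j\|z_s\|$ for these $s$.
\end{lemma}

\begin{proof}
Let $j$ be the phase containing $t$, or the preceding phase if $t$ belongs to a Step~1. Then $\mb M_t$ lies on a segment with both ends in $\Omega_j$, so $\mb M_t\in\Omega_j$. For $j\ge1$, Step~1 of phase $j$ precedes $t$ and lasts at least $H_j$ stages. Hence every $s\ge0$ in the window belongs to phase $j$ or to Step~1 of phase $j+1$, and this is also true for $j=0$. By construction, such a stage has memory at most $H_j$, increment at most $\Delta_j$, excitation level at most $\bar\eta_j$, and a model of radius at most $r_j$. The last claim follows from \eqref{eq:what}. Negative stages are covered by our conventions.
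\end{proof}

\subsection{Sizes of the States and Parameters}

Since $A_*$ is stable and $x_0=0$, every controller satisfies
\begin{equation}\label{eq:bibo}
\|x_t\|\le\frac\kappa\gamma\sup_{s<t}\big(\kappa_B\|u_s\|+\|w_s\|\big).
\end{equation}
By (P3) and (P1), $1/\bar\eta\le\sqrt m/(a_\eta\epsilon_F)$ and $T_D^{(e-1)}\ge(T^{(e)}/2)^{2/3}$. So (P4) gives
\begin{equation}\label{eq:radius}
r^{(e)}=O\big(\Lambda\sqrt{\log(mne/p)}\,(T^{(e)})^{-1/3}\big),\qquad e\ge1.
\end{equation}
As $T^{(e)}=2^{e-1}T^{(1)}$, (P5) makes this $O(r_\ini/C_T)$ uniformly in $e$. The hypothesis $\epsilon_\theta(r_\ini)\le\epsilon_{F,x}/4$ gives $r_\ini=O(1/\sqrt{mn})$. Using also $\Lambda\ge\sqrt{mn}$, we obtain for large $C_T$
\begin{equation}\label{eq:small}
r^{(e)}\le\min(r_\ini,1)\quad(e\ge1),\qquad mn\,(T^{(1)})^{-1/3}=O(1/C_T).
\end{equation}

\section{Estimation Error Bounds}\label{app:est}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
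By \eqref{eq:bibo}, $u_t\in\U$ and $\W\subseteq\X$, both $\|z_t\|$ and $\|w_t\|$ are always at most some $b$ that depends only on the problem constants. Condition on $\F_\tau$. The pairs $(w_t,\xi_{t+1})$, $t\ge\tau$, are then still i.i.d.\ with their original law. Put $\sigma_w=s_w\sqrt{p_w}$ and $\sigma_\eta=s_\eta\sqrt{p_\eta}$. The covariances of $w_t$ and $\xi_t$ are at least $\sigma_w^2I$ and $\sigma_\eta^2I$.

Fix $\tau<t<\tau+N$ and a unit vector $\lambda=(\lambda_1,\lambda_2)\in\R^n\times\R^m$. Let $q=\E[(\lambda^\top z_t)^2\mid\F_{t-1}]^{1/2}$. Then
\[
q\ge\sigma_\eta\bar\eta\|\lambda_2\|,\qquad q\ge\sigma_w\|\lambda_1\|-u_{\max}\|\lambda_2\|.
\]
The first bound holds because $\bar\eta\lambda_2^\top\xi_t$ is centered and independent of the rest of $\lambda^\top z_t$. The second is the triangle inequality in $L^2$, since $x_t=\theta_*z_{t-1}+w_{t-1}$ and $\|u_t\|\le u_{\max}$. Therefore
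\[
1\le\|\lambda_1\|+\|\lambda_2\|\le\frac q{\sigma_w}+\Big(1+\frac{u_{\max}}{\sigma_w}\Big)\frac q{\sigma_\eta\bar\eta}.
\]
As $\bar\eta\le w_{\max}$, this gives $\E[z_tz_t^\top\mid\F_{t-1}]\succeq c\bar\eta^2I$, where $c>0$ depends only on the problem constants.

Define
\[
V=\sum_{t=\tau}^{\tau+N-1}z_tz_t^\top,\qquad S=\sum_{t=\tau}^{\tau+N-1}w_tz_t^\top,\qquad G=\sum_{t=\tau+1}^{\tau+N-1}\big(z_tz_t^\top-\E[z_tz_t^\top\mid\F_{t-1}]\big).
\]
The summands of $S$ and $G$ are martingale differences, with Frobenius norms at most $b^2$ and $2b^2$. Put $L=\log(4/\delta)$. By Proposition~\ref{prop:azuma}, with probability at least $1-\delta$ we have both $\|S\|_F\le b^2\sqrt{2NL}$ and $\|G\|_F\le2b^2\sqrt{2NL}$. Take $C_0=12b^2/c$. Then $\zeta\le1$ implies $\|G\|_F\le c\bar\eta^2N/4$, so
\[
V\succeq c\bar\eta^2(N-1)I+G\succeq\tfrac14c\bar\eta^2NI,\qquad\|\tilde\theta-\theta_*\|_F=\|SV^{-1}\|_F\le\frac{4b^2\sqrt{2L}}{c\bar\eta^2\sqrt N}\le\zeta.\qedhere
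\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:safe}]
The case $e=0$ is Assumption~\ref{as:ini}. For $e\ge1$, apply Theorem~\ref{thm:est} with $\tau=t_1^{(e-1)}$, $N=T_D^{(e-1)}$ and $\delta=p/(2e^2)$. The actions lie in $\U$ by Theorem~\ref{thm:feas}. We have $\log(4/\delta)\le4\log(e^2/p)$ and $1/\bar\eta\le\sqrt m/(a_\eta\epsilon_F)$. So $C_r\ge2C_0/(a_\eta\epsilon_F)$ gives $\zeta\le r^{(e)}$, and $r^{(e)}\le1$ by \eqref{eq:small}. Projection onto $\Theta_\ini$ does not increase the distance to $\theta_*$. Finally, $\sum_{e\ge1}p/(2e^2)<p$.
\end{proof}

\section{Feasibility}\label{app:feas}

\begin{proof}[Proof of Theorem~\ref{thm:feas}]
(i) Take $\mb M_F=\mb M^{K_F,H^{(0)}}$. Whatever the data, $\theta_j\in\Theta_\ini$, so $\|\theta_j-\theta_*\|_F\le2r_\ini$. By \eqref{eq:epstheta},
\[
\|D_x\|_\infty\frac{\kappa z_{\max}}{\gamma}\,2r_\ini\le2\epsilon_\theta(r_\ini)\le\tfrac12\epsilon_{F,x}.
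\]
Also $\rho^{H^{(0)}}\le1/T^{(1)}$. By Lemma~\ref{lem:linear}, every response of $\mb M_F$ in the model $\theta_j$ with memory $H_j$ therefore satisfies
\[
D_x\tilde x_t\le d_x-\tfrac12\epsilon_{F,x}+O(1/T^{(1)}),\qquad D_u\tilde u_t\le d_u-\epsilon_{F,u}+O(1/T^{(1)}).
\]
On the other hand, $r_j\le r_\ini$, (P2) and (P3) give
\[
\epsilon_{x,j}\le\tfrac14\epsilon_{F,x}+\tfrac18\epsilon_{F,x}+O\big((T^{(1)})^{-1/3}\big),\qquad\epsilon_{u,j}\le\tfrac12\epsilon_{F,u}.
\]
By \eqref{eq:small}, the slack is at least $\epsilon_F/8-O(1/C_T)$, which is at least $\epsilon_F/16$ for large $C_T$. In particular, all the sets $\Omega_j$ and $\Omega_{j-1}\cap\Omega_j$ are nonempty.

(ii) The budgets $\Delta_M^{(e)}$ decrease with $e$. By \eqref{eq:mu} and (P2), each of the at most four transition steps in episode $e$ lasts at most $H^{(e)}+\lceil2\mu/\Delta_M^{(e)}\rceil=O(mn(T^{(e+1)})^{2/3})$ stages. Adding $T_D^{(e)}+2H^{(e)}$ gives
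\[
t_2^{(e)}+2H^{(e)}-T^{(e)}=O\big(mn(T^{(e+1)})^{2/3}\big).
\]
By \eqref{eq:small}, for large $C_T$ this is less than $T^{(e+1)}/2$, which is at most the length of the episode.

(iii) By (i) and (ii) the algorithm is well defined. Take $j$ from Lemma~\ref{lem:window}. Since $\mb M_t\in\Omega_j$ and all $\hat w_s$ lie in $\W$, we have $D_uu_t\le d_u-\epsilon_{u,j}+D_u\eta_t\le d_u$.
\end{proof}

\section{Constraint Satisfaction}\label{app:safe}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
We first record a bound that matches the constant in \eqref{eq:epstheta}. By \eqref{eq:mu} and $\bar\eta\le w_{\max}$,
\[
\|u_s\|\le(\mu+\sqrt m)w_{\max}\le\frac{3\beta\gamma}{\kappa\kappa_B}\le3\beta.
\]
Then \eqref{eq:bibo} gives $\|x_s\|\le3\beta+\kappa\sqrt n\,w_{\max}/\gamma\le4\beta$. Thus $\|z_s\|\le5\beta$ for all $s$.

Now work on $\Esafe$ and use induction on $t\ge0$. Suppose $x_s\in\X$ for all $s<t$. As $u_s\in\U$, we have $2\|z_s\|\le z_{\max}+5\beta$ for these $s$. Take $j$ from Lemma~\ref{lem:window}. Let $\tilde z$ be the response of the fixed policy $\mb M_t$, in the model $\theta_j$ with memory $H_j$, to $v=\hat w$. Since $\mb M_t\in\Omega_j$, we have $D_x\tilde x_t\le d_x-\epsilon_{x,j}$. For $t-H_j\le s<t$, Lemma~\ref{lem:window} and the Cauchy--Schwarz inequality give
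\begin{gather*}
\|\theta_j-\theta_*\|_F\|z_s\|+\|w_s-\hat w_s\|\le(z_{\max}+5\beta)r_j,\\
\|u_s-\tilde u_s\|=\Big\|\eta_s+\sum_{k=1}^{H_j}(M_s[k]-M_t[k])\hat w_{s-k}\Big\|\le\sqrt m\,\bar\eta_j+(t-s)\Delta_j\sqrt{nH_j}\,w_{\max}.
\end{gather*}
Insert these in Lemma~\ref{lem:approx}, and use $\sum_{i\ge1}\rho^{i-1}=1/\gamma$ and $\sum_{i\ge1}i\rho^{i-1}=1/\gamma^2$:
\[
\|x_t-\tilde x_t\|\le\kappa\rho^{H_j}x_{\max}+\frac\kappa\gamma(z_{\max}+5\beta)r_j+\frac{\kappa\kappa_B}{\gamma}\sqrt m\,\bar\eta_j+\frac{\kappa\kappa_B}{\gamma^2}\sqrt{nH_j}\,w_{\max}\Delta_j.
\]
By \eqref{eq:tight} and \eqref{eq:epstheta}, the right side is at most $\epsilon_{x,j}/\|D_x\|_\infty$. Hence $D_xx_t\le D_x\tilde x_t+\epsilon_{x,j}\le d_x$.
\end{proof}

\section{Regret Analysis}\label{app:regret}

For episode $e$, define the optimal value of the exploitation program and an error scale:
\[
f^{(e)}=f_{H^{(e)}}(\mb P_{2e+1};\hat\theta^{(e+1)}),\qquad\alpha_e=\sqrt{mn}\,r^{(e+1)}+(T^{(e+1)})^{-1/3}.
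\]
Since $r^{(e+1)}\le r_\ini=O(1/\sqrt{mn})$, we have $\alpha_e=O(1)$. By (P2) and \eqref{eq:tight}, $\rho^{H^{(e)}}\le\alpha_e$, $\epsilon_{x,2e+1}=O(\alpha_e)$ and $\epsilon_{u,2e+1}=0$. Note also that $l$ is $O(1)$-Lipschitz on any ball of radius $O(1)$ about the origin.

\begin{lemma}[Value of the exploitation program]\label{lem:value}
On $\Esafe$, $f^{(e)}\le J^*+O(\alpha_e)$.
\end{lemma}

\begin{proof}
Write $f=f_{H^{(e)}}(\cdot\,;\hat\theta^{(e+1)})$. Let $K\in\K$ and $\mb M=\mb M^{K,H^{(e)}}$. By Lemma~\ref{lem:linear}, every response of $\mb M$ in the model $\hat\theta^{(e+1)}$ is within $O(\alpha_e)$ of $z_t^K\in\X\times\U$. So $f(\mb M)\le J(K)+O(\alpha_e)$, and $\mb M$ violates the constraints of $\Omega_{2e+1}$ by at most some $\nu$ with $0\le\nu=O(\alpha_e)$.

The policy $\mb M_F$ satisfies the same constraints with slack $\epsilon_F/16$. Its responses thus lie in $\X\times\U$, and $f(\mb M_F)=O(1)$. Put $\lambda=\nu/(\nu+\epsilon_F/16)=O(\alpha_e)$. Responses are affine in the policy, so $(1-\lambda)\mb M+\lambda\mb M_F\in\Omega_{2e+1}$. Optimality of $\mb P_{2e+1}$ and convexity give
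\[
f^{(e)}\le(1-\lambda)f(\mb M)+\lambda f(\mb M_F)\le J(K)+O(\alpha_e).
\]
Now minimize over $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Feasibility and constraint satisfaction follow from Theorems~\ref{thm:feas} and~\ref{thm:safe} and Corollary~\ref{cor:safe}. It remains to bound the regret. Within episode $e$, let $\tilde z$ be the response of $\mb P_{2e+1}$, in the model $\hat\theta^{(e+1)}$ with memory $H^{(e)}$, to the true disturbances $v=w$. It lies in $\X\times\U$ for all values of $w$, because $\mb P_{2e+1}\in\Omega_{2e+1}$.

\nbf{The learner follows the response.} Work on $\Esafe$ and let $t\in\T^{(e)}$. All stages from $t-2H^{(e)}$ to $t$ play $\mb P_{2e+1}$ with model $\hat\theta^{(e+1)}$ and no excitation. By \eqref{eq:mu} and \eqref{eq:what},
\[
\|u_s-\tilde u_s\|\le\mu z_{\max}r^{(e+1)}=O(\alpha_e)\qquad\text{for }t-H^{(e)}\le s\le t.
\]
Lemma~\ref{lem:approx} then gives $\|x_t-\tilde x_t\|=O(\alpha_e)$. Together with Lemma~\ref{lem:value}, this yields
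\begin{equation}\label{eq:stage}
l(z_t)-J^*\le l(\tilde z_t)-f^{(e)}+O(\alpha_e).
\end{equation}

\nbf{The cost of the response concentrates.} This step does not assume $\Esafe$. For an integer $N\ge1$, let $e$ be the episode containing stage $N-1$, and put
\[
Y_N=\sum_{t\in\T^{(e)},\,t<N}\big(l(\tilde z_t)-f^{(e)}\big).
\]
Condition on $\F_{t_2^{(e)}}$, which fixes $\T^{(e)}$, $\mb P_{2e+1}$ and $\hat\theta^{(e+1)}$. Then $Y_N$ is a function of the i.i.d.\ disturbances $w_s$ with $t_2^{(e)}\le s<N$, and it has mean zero by the definition of $f^{(e)}$.

Change one $w_s$. By \eqref{eq:mu}, the norms of the resulting changes in the $\tilde u_t$ sum to at most $2\mu w_{\max}$. By \eqref{eq:response}, those in the $\tilde x_t$ sum to at most $2(\kappa/\gamma)(\kappa_B\mu+\sqrt n)w_{\max}$. So $Y_N$ changes by $O(\sqrt{mn})$. Apply Proposition~\ref{prop:mcd} with $\delta=p/(2N^2)$ and take a union bound. With probability at least $1-p$,
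\begin{equation}\label{eq:conc}
Y_N\le O\big(\sqrt{mnN\log(N/p)}\big)\qquad\text{for all }N\ge1.
\end{equation}

\nbf{Completing the proof.} With probability at least $1-2p$, both $\Esafe$ and \eqref{eq:conc} hold. Let $T\ge T^{(1)}$ and consider an episode $e$ with $T^{(e)}<T$, so that $T^{(e+1)}\le2T$. Each of its unsettled stages adds $O(1)$ to the regret, since $z_t\in\X\times\U$ and $J^*\ge0$. Use Theorem~\ref{thm:feas}(ii) to count these stages. For the settled ones, use \eqref{eq:stage} and \eqref{eq:conc} with $N=\min(T,T^{(e+1)})$. The episode contributes at most
\[
O\Big(mn(T^{(e+1)})^{2/3}+\alpha_eT^{(e+1)}+\sqrt{mnT^{(e+1)}\log(T/p)}\Big)=O\Big(\sqrt{mn}\,\Lambda\,(T^{(e+1)})^{2/3}\sqrt{\log(T/p)}\Big),
\]
where we used \eqref{eq:radius}, $mn\le T$ and $e+1\le T$. The $T^{(e+1)}$ double and are at most $2T$, so $\sum_e(T^{(e+1)})^{2/3}=O(T^{2/3})$. Finally, $\sqrt{mn}\,\Lambda=mn(\sqrt m+\sqrt n)$.
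\end{proof}

\end{document}
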